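# Oracle Complexity Trade-offs for Smooth Policy Search: How Many Coupled Cost Queries Can One-Point Queries Replace?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free policy search can evaluate a policy on a fresh random sample (a one-point query), or evaluate several policies on a shared sample (coupled evaluations). We determine, up to universal constants, which combinations of budgets for one, two, three, and four or more evaluations per sample suffice to find an $\epsilon$-stationary point. The result concerns the worst case over mean-square smooth costs on $\mathbb R^d$ with bounded value and gradient variance. It requires that $\epsilon$ is small, that $d$ is at least polylogarithmic in the problem parameters, and that the value-variance bound is not too small.

For unit problem constants, suppose $N\le c\,d^2\epsilon^{-6}$ one-point queries are available. With two evaluations per sample, $\Theta(d\epsilon^{-4})$ coupled evaluations are needed, regardless of $N$. With four or more, the number is $\Theta(\min\{d\epsilon^{-3},\,d^{5/3}\epsilon^{-4}N^{-1/3}\})$. We prove the corresponding characterization for gradient-dominated costs. We also give single-input Linear Quadratic Regulator (LQR) instances with sampled costs on which polylogarithmically many one-point queries leave the two-point complexity at $\Omega(\log(1/\epsilon))$.

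## I. Introduction

Zeroth-order policy gradient methods improve a controller using only the costs of its rollouts [2]–[4]. Their efficiency depends on whether the randomness of a rollout can be reproduced. If two policies are run from the same random initial state, much of the noise cancels in the difference of their costs. Such an experiment requires an accurate reset or control of a simulator's seed, and it can be far more expensive than two unrelated rollouts.

Toso, Wang and Anderson [1] therefore proposed to count two-point queries as a separate resource. Their variance-reduced method for LQR uses two-point estimates in an outer loop and one-point estimates in an inner loop. They report $O(\log(1/\epsilon)^\beta)$ two-point queries, for $\beta\in(0,1)$, with polylogarithmically many queries in total. They suggest that loopless or momentum variants could save more.

Their analysis rests on smoothness and gradient dominance, and assumes an oracle that returns the expected cost. For that oracle, a two-point query carries the same information as two one-point queries. The two differ once costs are sampled, which leads to the following question.

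*When costs are sampled, how many coupled evaluations can be replaced by one-point queries, and which method achieves the best exchange?*

**Our Contributions:**

- We give a formula for the set of sufficient budgets, tight up to universal constants (Theorems 1 and 2). It holds under Assumptions 1 and 2, for small $\epsilon$ and at least polylogarithmic dimension. The lower bound covers randomized algorithms that query anywhere and revisit samples adaptively.
- In this setting, combining one-point and two-point queries gains only a constant factor over the better of the two used alone. A polynomial gain is possible with four evaluations per sample, and with three when $d\ll\epsilon^{-2}$ (Corollaries 1 and 2).
- The optimal method reverses the assignment in [1]. One-point queries go in the outer loop, at a large smoothing radius. Coupled evaluations remove the resulting bias and carry the estimate through the inner loop.
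- The same formula governs gradient-dominated costs (Theorem 3). For an explicit LQR family, a sublogarithmic two-point count is impossible with sampled costs and polylogarithmically many one-point queries (Theorem 4).

**Main result overview:** Take unit problem constants, small $\epsilon$, and $d\ge C\log^2(1/\epsilon)$. Then $O(d^2\epsilon^{-6})$ one-point queries suffice without any coupling. Table I gives the number of coupled evaluations needed below this threshold.

*Table I. Necessary and sufficient number of coupled evaluations, up to constants, given $N\le c\,d^2\epsilon^{-6}$ one-point queries.*

| Evaluations per shared sample | Coupled evaluations |
|---|---|
| 2 | $d\epsilon^{-4}$ |
| 3 | $\min\{d\epsilon^{-4},\ d^{3/2}\epsilon^{-3},\ d^{8/3}\epsilon^{-4}N^{-1/3}\}$ |
| 4 or more | $\min\{d\epsilon^{-3},\ d^{5/3}\epsilon^{-4}N^{-1/3}\}$ |

### A. Related Work

**Model-free LQR:** Fazel et al. [2] proved global convergence of policy gradient. Malik et al. [3] analyzed the sampled one-point and two-point oracles that we use, and Mohammadi et al. [4] obtained a logarithmic two-point rate. Moghaddam et al. [5] avoid two-point queries by observing states and perturbing inputs. Here only costs are observed.

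**Zeroth-Order Variance Reduction:** The known single-oracle upper bounds include $d^2\epsilon^{-6}$ for independent evaluations [7], $d\epsilon^{-4}$ for two-point queries [6], and $d\epsilon^{-3}$ with further evaluations per sample [9], [10]. These are endpoints of the region we study. Our algorithm uses the recursion of SARAH and SPIDER [8], [9], spherical smoothing [13], and symmetric differences [14]. Its two-radius correction follows the principle of multilevel Monte Carlo [12]. Separate budgets for exact and stochastic gradients appear in [11].

**Lower Bounds:** Sequentially hidden directions, and their rescaling under mean-square smoothness, come from [15], [16]. Bounding information by flipping the signs of a hidden vector is standard [17]. Paczolay et al. [21] separate single and coupled *gradient* feedback in policy optimization.

Joint lower bounds in $d$ and $\epsilon$ for reusable Lipschitz samples were recently proved on balls [18] and on $\mathbb R^d$ [19]. Those works charge all evaluations equally. Our stagewise simulation and information accounting are of the same kind as in [19]. Wu et al. [20] prove a two-budget bound for exact gradients and Hessians, using a hierarchy of tasks in logarithmic dimension. We adopt the idea of such a hierarchy, with a different construction. To our knowledge, no earlier work determines the trade-off between independent and coupled cost evaluations.

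## II. Preliminaries

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences. Vector norms are Euclidean, matrix norms are operator norms, and $d\ge2$.

### A. Sampled Costs and Query Budgets

A policy is a vector $x\in\mathbb R^d$. Its cost on a random sample $\xi$ is $F(x,\xi)$. We write $f(x)=\mathbb EF(x,\xi)$ and $f^*=\inf f$.

**Assumption 1.** Each $F(\cdot,\xi)$ is continuously differentiable, $f(0)-f^*\le\Delta$, and for all $x,y$,
$$\operatorname{Var}F(x,\xi)\le\sigma_0^2,\qquad \mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2,$$
$$\mathbb E\|\nabla F(x,\xi)-\nabla F(y,\xi)\|^2\le L^2\|x-y\|^2 .$$

**Assumption 2.** The bounds in Assumption 1 satisfy $\sigma^2\le\sqrt d\,L\sigma_0$.

Assumption 2 holds, for example, when all constants equal one.

**Definition 1.** An algorithm draws independent samples, which it does not observe, and assigns each a *type* when it is drawn. A sample of type $k\in\{1,2,3\}$ can be evaluated at most $k$ times. A sample of type 4 can be evaluated any number of times. Evaluations return $F(x,\xi)$, are chosen adaptively, and may be interleaved across samples. The budget $N_k$ is a hard cap on the total number of evaluations on samples of type $k$.

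Our algorithm never evaluates a sample more than four times.

**Remark 1.** Assumption 1 is global, whereas LQR costs satisfy such bounds only on sublevel sets. Theorems 1–3 describe the black-box class and make no claim about individual LQR instances. Theorem 4 treats LQR directly.

### B. Zeroth-Order Gradient Estimation

Let $f_h(x)$ be the average of $f$ over the ball of radius $h$ around $x$, and let $u$ be uniform on the unit sphere. We use the identity $\nabla f_h(x)=(d/h)\,\mathbb E[f(x+hu)u]$ from [13]. Smoothness gives $\|\nabla f_h-\nabla f\|\le Lh$. Define
$$\mathsf G_h(x)=\frac d{2h}\big[F(x+hu,\xi)-F(x-hu,\xi)\big]u .$$
Let $\bar{\mathsf G}_h(x)$ be the same expression with two independent samples, so that it costs two one-point queries.

For $0<\delta\le h$ we also need a *radius correction* $\mathsf R$ and a *transport* $\mathsf T$. Each uses one direction $u$ and one sample, which we omit from the notation.

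**Four evaluations** (set $\omega=1$):
$$\mathsf R(x)=\mathsf G_\delta(x)-\mathsf G_h(x),\qquad \mathsf T(x,x')=\mathsf G_\delta(x')-\mathsf G_\delta(x).$$

**Three evaluations** (set $\omega=d$): Split the segment from $x$ to $x'$ into $j=\lfloor\|x'-x\|/\delta\rfloor+1$ equal pieces, and let $[a,a']$ be a uniformly chosen piece. Put
$$\mathsf R(x)=d\Big[\frac{F(x+\delta u)-F(x)}\delta-\frac{F(x+hu)-F(x)}h\Big]u,$$
$$\mathsf T(x,x')=\frac{jd}\delta\Big[F(a'+\delta u)+F(a-\delta u)-2F\Big(\frac{a+a'}2\Big)\Big]u .$$

**Lemma 1.** Under Assumption 1, $\mathsf G_h(x)$ and $\bar{\mathsf G}_h(x)$ have mean $\nabla f_h(x)$. The means of $\mathsf R(x)$ and $\mathsf T(x,x')$ are $\nabla f_\delta(x)-\nabla f_h(x)$ and $\nabla f_\delta(x')-\nabla f_\delta(x)$. Moreover,
$$\mathbb E\|\mathsf G_h\|^2\le2d\sigma^2+2d(\|\nabla f(x)\|+Lh)^2,$$
$$\mathbb E\|\bar{\mathsf G}_h\|^2\le\frac{d^2\sigma_0^2}{2h^2}+2d(\|\nabla f(x)\|+Lh)^2,$$
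$$\mathbb E\|\mathsf R\|^2\le2\omega dL^2h^2,\qquad \mathbb E\|\mathsf T\|^2\le6\omega dL^2(\|x'-x\|+\delta)^2 .$$

*Proof:* See Appendix A.

## III. A Variance-Reduced Algorithm with One-Point Anchors

The algorithm runs in epochs of $q$ steps. Each epoch begins with a fresh gradient estimate, called the *anchor*. We write $[\mathsf X]_m$ for the average of $\lceil m\rceil$ independent copies of $\mathsf X$, and $b$ for a sufficiently large universal constant.

**Algorithm 1**

1. **Input:** start $x_0$, tolerance $\gamma$, integers $q,\tau\ge1$, and $\omega\in\{1,d\}$. Set $\delta=\gamma/L$ and $h=q\delta$.
2. **For** $t=0,\dots,\tau-1$:
   - If $q$ divides $t$, compute one of the following anchors.
     - *One-point anchor:* $v_t=[\bar{\mathsf G}_h(x_t)]_{m_1}+[\mathsf R(x_t)]_{b\omega dq^2}$, where $m_1=b\big(d^2L^2\sigma_0^2/(q^2\gamma^4)+dq^2\big)$. The correction is omitted if $q=1$.
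     - *Two-point anchor:* $v_t=[\mathsf G_\delta(x_t)]_{m_2}$, where $m_2=bd(\sigma^2/\gamma^2+q)$.
   - Otherwise, set $v_t=v_{t-1}+[\mathsf T(x_{t-1},x_t)]_{b\omega dq}$.
   - Set $x_{t+1}=x_t-v_t/(2L)$.
3. **Output:** $x_{\rm out}$, uniform among $x_0,\dots,x_{\tau-1}$.

Enlarging the radius by a factor $q$ divides the one-point noise variance by $q^2$, but it creates a bias of order $q\gamma$. The corrections cancel the affine part of each sampled cost, so their variance involves neither $\sigma_0$ nor $\sigma$. Removing the bias then takes $O(\omega dq^2)$ coupled evaluations. The same number pays for $q$ transport steps, so each anchor is also reused $q$ times. Together these savings give the factor $q^3$ behind the cube root in Table I.

## IV. Theoretical Guarantees

Define
$$S=\frac{L\Delta}{\epsilon^2},\qquad \nu=\frac\sigma\epsilon,\qquad \nu_0=\frac{L\sigma_0}{\epsilon^2}.$$
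Assumption 2 reads $\nu^2\le\sqrt d\,\nu_0$. For $1\le q\le\nu$, set
$$p_1(q)=\frac{d^2\nu_0^2}{q^2},\quad p_2(q)=d\nu^2,\quad p_3(q)=d\min\{\nu^2,dq^2\},\quad p_4(q)=dq^2 .$$
Then $p_1\ge p_2\ge p_3\ge p_4$. The budgets enter our results through the single number
$$\Phi=\min_{1\le q\le\nu}\ \frac1{1+S/q}\sum_{k=1}^4\frac{N_k}{p_k(q)} .\tag{1}$$

To interpret (1), consider the length scale $q\epsilon/L$. At this scale a cost function can hide about $1+S/q$ successive descent directions, and finding one takes about $p_k(q)$ evaluations of type $k$.

We will use that changing $S,\nu,\nu_0$ by constant factors, with $\nu\ge1$, changes $\Phi$ by at most a constant factor.

**Proposition 1.** Under Assumption 1, Algorithm 1 with either anchor satisfies
$$\mathbb E\|\nabla f(x_{\rm out})\|^2\le\frac{8L(f(x_0)-f^*)}\tau+5\gamma^2 .$$

*Proof:* See Appendix B.

### A. Sufficient and Necessary Budgets

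**Theorem 1 (Sufficiency).** Let Assumptions 1 and 2 hold, with $S,\nu\ge1$. If $\Phi\ge C$, then Algorithm 1 can be run within the budgets so that $\|\nabla f(x_{\rm out})\|\le\epsilon$ with probability at least $1/2$.

*Proof:* Take $x_0=0$, $\gamma=\epsilon/6$ and $\tau=\lceil L\Delta/\gamma^2\rceil$. Proposition 1 and Markov's inequality bound the failure probability by $13/36$.

For $q\in[1,\nu]$, epoch length $\lceil q\rceil$ gives $O(1+S/q)$ epochs. Each anchor takes $O(p_1(q))$ one-point queries, or $O(d\nu^2)$ evaluations in pairs. The corrections and transports of an epoch take $O(\omega dq^2)$ evaluations, and none if $q=1$. Put
$$\mathcal A(q)=\frac{N_1/p_1(q)+(N_2+N_3+N_4)/(d\nu^2)}{1+S/q},\qquad \mathcal B(q)=\frac{N_3/(d^2q^2)+N_4/(dq^2)}{1+S/q}.$$
Then $\mathcal A+\mathcal B\ge\Phi$ on $[1,\nu]$, and $\mathcal B(\nu)\le\mathcal A(\nu)$. Hence there is a smallest $q\in[1,\nu]$ with $\mathcal A(q)\ge\Phi/2$. For this $q$, one of the budgets pays for the anchors. If $q=1$, nothing else is needed. Otherwise continuity gives $\mathcal A(q)=\Phi/2$, so $\mathcal B(q)\ge\Phi/2$, and $N_3$ or $N_4$ pays for the corrections and transports. ∎

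**Theorem 2 (Necessity).** Let Assumption 2 hold, with $S,\nu\ge C$ and $d\ge C\log^2(dS\nu_0)$. If $\Phi\le c$, then for every randomized algorithm within the budgets there is a cost satisfying Assumption 1 on which
$$\mathbb P(\|\nabla f(x_{\rm out})\|\le\epsilon)\le1/4 .$$

**Proof Sketch:** The full proof is in Appendices C–E.

1) We construct a smooth function with about $1+S/q$ hidden directions that must be found in order. They are the leaves of a binary tree and share one block of at least $d/2$ coordinates.

2) We add four Gaussian noise fields, one for each type. An evaluation of type $k$ then reveals $O(d/p_k(q))$ nats about the current direction.

3) Finding a direction requires $\Omega(d)$ nats, and each evaluation is charged to at most one leaf. Summing over the leaves gives (1).

**Corollary 1 (Coupled Oracle Complexity).** Let $L=\Delta=\sigma=\sigma_0=1$, $\epsilon\le c$ and $d\ge C\log^2(1/\epsilon)$. Suppose that $N\le c\,d^2\epsilon^{-6}$ one-point queries and one further type $k$ are available. The least budget $N_k$ that guarantees success with probability $1/2$ is given, up to constants, by Table I.

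*Proof:* Here $q\le\nu\le S$, so $B_k(q):=(1+S/q)p_k(q)$ satisfies
$$B_1\asymp\frac{d^2}{\epsilon^6q^3},\quad B_2\asymp\frac d{\epsilon^4q},\quad B_3\asymp\min\Big\{\frac d{\epsilon^4q},\frac{d^2q}{\epsilon^2}\Big\},\quad B_4\asymp\frac{dq}{\epsilon^2}.$$
With $q_N=(d^2\epsilon^{-6}/N)^{1/3}$, we have $N/B_1(q)\asymp(q/q_N)^3$. By Theorems 1 and 2, the least budget has the order of the maximum of $B_k$ over $1\le q\le\min\{1/\epsilon,q_N\}$. These maxima are the entries of the table. ∎

**Corollary 2 (Optimal Total Price).** Take the parameters of Corollary 1. Let a one-point query have price 1 and a coupled evaluation have price $\varrho\ge1$. With two evaluations per sample, the least total price of sufficient budgets is $\Theta(\min\{d^2\epsilon^{-6},\varrho d\epsilon^{-4}\})$. With four or more, it is
$$\Theta\big(\min\{d^2\epsilon^{-6},\ \varrho\,d\epsilon^{-3},\ \varrho^{3/4}d^{5/4}\epsilon^{-3}\}\big).$$

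*Proof:* Minimize $N+\varrho N_k$ using Corollary 1, and note that $N\ge Cd^2\epsilon^{-6}$ suffices alone by Theorem 1. ∎

**Discussion:** With four evaluations per sample, mixing beats both pure strategies when $d\ll\varrho\ll d\epsilon^{-4}$. The gain is $\epsilon^{-3/4}$ at $\varrho=d\epsilon^{-3}$. With two evaluations per sample, the minimum in (1) is attained at $q=1$, so one of the two budgets must suffice alone, up to a constant. This applies to dual-loop, loopless and momentum methods alike.

### B. Gradient-Dominated Costs

We now add the condition
$$\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)\quad\text{for all }x,\tag{2}$$
and ask for $f(x_{\rm out})-f^*\le\epsilon$.

**Theorem 3.** Define $\Phi$ by (1), with
$$S=L/\mu,\qquad \nu=\sigma/\sqrt{\mu\epsilon},\qquad \nu_0=L\sigma_0/(\mu\epsilon).$$
Let Assumption 2 hold, and suppose that $S,\nu,\Delta/\epsilon\ge C$, $\nu\ge\log(\Delta/\epsilon)$ and $d\ge C\log^2(dS\nu_0)$. Consider the costs satisfying Assumption 1 and (2).

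- If $\Phi\ge C$, a restarted Algorithm 1 succeeds within the budgets with probability at least $1/2$ on every such cost.
- If $\Phi\le c$, every algorithm within the budgets succeeds with probability at most $1/4$ on some such cost.

*Proof:* See Appendix F.

**Discussion:** Fix all parameters except $d$ and $\epsilon$, and let $N$ be below a small multiple of $d^2/\epsilon^2$. Under the conditions of Theorem 3, two-point sampling needs $\Theta(d/\epsilon)$ coupled evaluations. Four-point sampling needs $\Theta(\min\{d/\epsilon,\ d^3/(N\epsilon^2)\})$.

### C. Model-free LQR with Sampled Costs

For the system $x_{t+1}=Ax_t+Bu_t$ under $u_t=-Kx_t$, let
$$J(K;x_0)=\sum_{t\ge0}\big(\|x_t\|^2+\|u_t\|^2\big),\qquad J(K)=\mathbb EJ(K;x_0),$$
where $x_0\sim\mathcal N(0,I)$ is unobserved. In this subsection, a *$k$-point query* submits $k$ gains together and receives their costs on one fresh $x_0$.

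**Theorem 4.** For each $k\ge2$ there are constants $c_k,C_k>0$ and a bounded family of open-loop stable systems, with $k+4$ states and one input, with the following property. Suppose an algorithm makes at most $N$ one-point queries and $M$ $k$-point queries, at arbitrary gains. If it achieves $J(K_{\rm out})-\min J\le\epsilon$ with probability at least $1/2$ on every system in the family, then
$$M\ge c_k\log\frac1{(N+1)\epsilon}-C_k .$$

*Proof:* See Appendix G.

**Discussion:** Even $N=\epsilon^{-0.99}$ leaves $M=\Omega(\log(1/\epsilon))$, the order obtained in [4] without one-point queries. Thus the sublogarithmic count in [1], stated for exact expected costs, does not extend to sampled costs.

## V. Conclusions and Future Work

Under Assumptions 1 and 2, for small $\epsilon$ and at least polylogarithmic dimension, formula (1) determines how independent and coupled evaluations can be exchanged. A gain from mixing requires at least three evaluations per sample, and more than four give only constant-factor improvements.

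We have not treated fixed dimension, value noise below the level in Assumption 2, or the effect of convexity and higher-order smoothness. The dependence of Theorem 4 on the system dimensions is also not optimized.

## Appendix

### A. Proof of Lemma 1

The means follow from the smoothing identity and the symmetry of $u$. For the three-point transport, the piece $[a,a']$ contributes $\nabla f_\delta(a')-\nabla f_\delta(a)$, and these contributions telescope.

The Poincaré inequality on the unit sphere states that $\mathbb E\psi(u)^2\le\mathbb E\|\nabla\psi(u)\|^2/(d-1)$ for every mean-zero $C^1$ function $\psi$. For odd $\psi$ it gives
$$\mathbb E\|d\,\psi(u)u\|^2\le2d\,\mathbb E\|\nabla\psi(u)\|^2 .$$
For $\mathsf G_h$ we have $\nabla\psi=\frac12[\nabla F(x+hu)+\nabla F(x-hu)]$, which gives the first bound. For $\bar{\mathsf G}_h$, apply the same argument to $f$ and add the conditional variance of the two independent values. For the four-point $\mathsf R$ and $\mathsf T$, mean-square smoothness bounds $\mathbb E\|\nabla\psi\|^2$ by $L^2h^2$ and $L^2\|x'-x\|^2$, respectively.

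The bracket in the three-point $\mathsf R$ equals
$$\int_0^1\langle\nabla F(x+s\delta u)-\nabla F(x+shu),u\rangle\,ds,$$
whose root mean square is at most $Lh$. The bracket in the three-point $\mathsf T$ is a symmetric second difference with step $(a'-a)/2+\delta u$, of length at most $3\delta/2$. Its root mean square is therefore at most $9L\delta^2/4$. Finally, $j\delta\le\|x'-x\|+\delta$. ∎

### B. Proof of Proposition 1

Let $e_t=v_t-\nabla f_\delta(x_t)$. Both anchors are conditionally unbiased for $\nabla f_\delta(x_t)$. At an anchor time, Lemma 1 and the batch sizes give
$$\mathbb E\|e_t\|^2\le\frac Cb\Big(\gamma^2+\frac{\mathbb E\|\nabla f(x_t)\|^2}q\Big).$$
At any other time $e_t-e_{t-1}$ has conditional mean zero, so
$$\mathbb E\|e_t\|^2\le\mathbb E\|e_{t-1}\|^2+\frac C{bq}\big(\gamma^2+\mathbb E\|v_{t-1}\|^2\big).$$
All these moments are finite by induction. Each anchor error and each increment contributes to at most $q$ times. For large $b$, summing over $t<\tau$ yields
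$$2\sum_t\mathbb E\|e_t\|^2\le\frac12\sum_t\big(\gamma^2+\mathbb E\|\nabla f(x_t)\|^2+\mathbb E\|v_t\|^2\big).\tag{3}$$
Since $f$ is $L$-smooth,
$$4L\big(f(x_t)-f(x_{t+1})\big)\ge\|\nabla f(x_t)\|^2+\tfrac12\|v_t\|^2-\|v_t-\nabla f(x_t)\|^2 .$$
The last squared norm is at most $2\|e_t\|^2+2\gamma^2$. Summing and applying (3) gives
$$\tfrac12\sum_t\mathbb E\|\nabla f(x_t)\|^2\le4L(f(x_0)-f^*)+\tfrac52\tau\gamma^2 .\qquad∎$$

### C. The Hard Objective

Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Write $\varphi(y)=\sqrt{1+\|y\|^2}$.

**A hidden corridor.** Let $w$ be a unit vector and $r\ge16$. Put $s=\langle w,y\rangle$ and $t=\|y-sw\|$, and define
$$V(y)=\sqrt{1+t^2}+\sqrt{1+(s-r)^2}-r-2,$$
$$\vartheta(y)=\chi(-2s)\,\chi(2s/r-2)\,\chi\big(2t^2/(1+s^2)\big),\qquad W=\vartheta\cdot(V-\varphi),$$
$$\alpha(y)=\chi(8\|y-rw\|/r),\qquad \beta(y)=\varphi(y)+(\|y\|-4r)_+^2 .$$
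Let $H=\{y:\langle w,y\rangle>\|y\|/2\}$.

**Lemma 2.** We have $-Cr\le W\le0$ and $\|\nabla W\|,\|\nabla^2W\|\le C$. Also $|W|\le C$ on $\{\|y\|\le4\}$. The support of $W$ lies in $H\cup\{\|y\|\le2\}$ and in $\{\|y\|\le3r\}$, and the support of $\alpha$ lies in $H$. For every $D\ge0$,
$$\|\nabla(\beta+W-D\alpha)(y)\|\ge\tfrac13\min\{1,\|y-rw\|\}.$$

*Proof:* On the support of $\vartheta$ we have $-1\le s\le2r$ and $t^2\le1+s^2$. There $-1-|s|\le V\le\varphi\le C(1+|s|)$, and the derivatives of $\vartheta$ of order $i=1,2$ are $O((1+|s|)^{-i})$. Since $V$ and $\varphi$ have bounded first and second derivatives, the bounds on $W$ follow.

A point of this support with $\|y\|>2$ has $s>1$ and $\|y\|^2<3s^2$, so it lies in $H$. The support of $\alpha$ lies within distance $r/4$ of $rw$. It is thus contained in $H$ and in the interior of region (a) below.

(a) Suppose $t^2\le(1+s^2)/2$ and $-1/2\le s\le3r/2$. Then $\nabla(\beta+W)=\nabla V$. With $R=\|y-rw\|$, we have $\langle\nabla V,y-rw\rangle\ge R^2/\sqrt{1+R^2}$. The vector $-D\nabla\alpha$ is a nonnegative multiple of $y-rw$. The bound follows.

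(b) Suppose $t^2\ge(1+s^2)/2$. Since $(V-\varphi)\partial_t\vartheta\ge0$ and $\partial_tV\ge\partial_t\varphi$, we have $\partial_t(\beta+W)\ge t/\varphi\ge1/\sqrt3$.

(c) Otherwise $t^2<(1+s^2)/2$, and either $s<-1/2$ or $s>3r/2$. Both $\partial_s\varphi$ and $\partial_sV$ have the sign of $s$ and magnitude at least $1/3$. The term $(V-\varphi)\partial_s\vartheta$ and the $s$-derivative of $(\|y\|-4r)_+^2$ are zero or have the same sign. Hence $|\partial_s(\beta+W)|\ge1/3$. ∎

**The tree.** Fix $T>0$. Let $n=1$ if $T\le2$, and $n=\lceil\log_2T\rceil$ otherwise. Split a point of $\mathbb R^d$ into blocks $y_1,\dots,y_n$. Block $l\ge2$ has dimension $d_l=\lfloor d/(2n)\rfloor$, so $d_1\ge d/2$.

Number the nodes of a complete binary tree with $n$ levels $1,\dots,2^n-1$, in the order left subtree, root, right subtree. The leaves are the odd numbers and have height 1. The root is $m=2^{n-1}$. Give each node $i$, of height $l$, an independent uniform direction $w_i\in\{\pm d_l^{-1/2}\}^{d_l}$. Set
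$$H_i=\{y\in\mathbb R^d:\langle w_i,y_l\rangle>\|y_l\|/2\},\qquad H_0=\mathbb R^d .$$
For every fixed point $y$ and $i\ge1$, Hoeffding's inequality gives
$$\mathbb P(y\in H_i)\le e^{-d_l/8}.\tag{4}$$

Choose a universal $\Lambda_0\ge2$ such that the Hessian of $\chi(\|y\|)\langle w,y\rangle$ has norm at most $\Lambda_0/2$ for every unit $w$. Set
$$\Lambda=\Lambda_0\max\{1,2/T\},\qquad \rho=\frac1{8\Lambda_0},\qquad r_l=16(3/2)^l .$$
Let $\beta_1(y_1)=\Lambda\|y_1\|^2/2$. For $l\ge2$, let $\beta_l$ be the function $\beta$ with $r=r_l$. Let $D_1=4$ and $D_l=2D_{l-1}+Cr_l$, with $C$ from Lemma 2. Then $2^{l+1}\le D_l\le C2^l$.

To each subtree of height $l$ we attach a function $U$ of the first $l$ blocks, an objective $f=\beta_1+\dots+\beta_l+U$, and a point $z$. A leaf with direction $w$ has
$$U(y_1)=-\chi(\|y_1\|)\langle w,y_1\rangle,\qquad z=w/\Lambda .$$
For an internal node with direction $w$, write $x=(y_1,\dots,y_{l-1})$ and $y=y_l$. Let the superscripts $-$ and $+$ denote its left and right subtrees. With $W$ and $\alpha$ built from $(w,r_l)$, put $z=(z^+,r_lw)$ and
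$$U(x,y)=(1-\alpha(y))U^-(x)+\alpha(y)\big(U^+(x)-D_{l-1}\big)+W(y)\big[1-\chi(\|y\|/2)(1-\Gamma(x))\big],\tag{5}$$
where $\Gamma(x)=\chi(\|x-z^-\|/\rho)$.

Thus reaching $z^-$ opens the entrance of the corridor. Following the corridor replaces the left subproblem by the right one, in the same coordinates. By induction, $2-D_l\le U\le2$.

**Lemma 3.** For all choices of directions, the objective $f$ of the whole tree has the following properties.

1. $f(0)-f^*\le CT$, and $\nabla f$ is $C(1+1/T)$-Lipschitz.
2. Outside $H_m$, we have $\|\nabla f\|\ge c$ and $f-f^*\ge cT$.
3. Everywhere, $\|\nabla f\|^2\ge c(f-f^*)/T$.

*Proof:* A leaf objective is $\Lambda/2$-strongly convex and $2\Lambda$-smooth. Its minimizer is $z$, and its initial gap is $1/(2\Lambda)$. The complement of its cone is at distance at least $1/(2\Lambda)$ from $z$. This proves the lemma for $n=1$. Assume now that $n\ge2$, so $\Lambda=\Lambda_0$.

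*Local form.* If $\|y-r_lw\|\le1$, then
$$f(x,y)=f^+(x)+V(y)-D_{l-1},\tag{6}$$
and $\frac13I\preceq\nabla^2V\preceq I$. By induction, $\nabla f(z)=0$, and $\frac13I\preceq\nabla^2f\preceq CI$ on the ball $B(z,2\rho)$, uniformly in the height.

*Smoothness.* Let $a_l$ and $h_l$ be the suprema of $\|\nabla U\|$ and $\|\nabla^2U\|$ at height $l$. Equation (5) gives $a_l\le a_{l-1}+C(1+D_{l-1}/r_l)$, so $a_l\le C(4/3)^l$.

Where $\|y\|\le4$ and $\|x-z^-\|\le2\rho$, we have $\alpha=0$, and the local form of $f^-$ gives $\|\nabla^2U\|\le C$. Elsewhere the product $\chi(\|y\|/2)\Gamma(x)$ vanishes. There the Hessian is block diagonal up to an error $C(a_{l-1}/r_l+D_{l-1}/r_l^2)$. One block is a convex combination of $\nabla^2U^\pm$, and the other has norm at most $C$. Hence
$$h_l\le\max\{h_{l-1},C\}+C(8/9)^l,$$
so $h_l$ is uniformly bounded. Each $\beta_l$ is $C$-smooth and minimized at 0. Thus $f(0)-f^*\le D_n$, and item 1 follows.

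*Gradient bound.* We show by induction that $\|\nabla f\|\ge\rho/3$ at distance at least $\rho$ from $z$. This holds for leaves. At an internal node there are three cases.

- Suppose $\|y-r_lw\|\le1$, so that (6) applies. If $\|x-z^+\|\ge\rho$, use the induction hypothesis. Otherwise use strong convexity in both variables.
- Suppose $\|y-r_lw\|>1$, and either $\|y\|>4$ or $\|x-z^-\|\le\rho$. Locally in $y$, the objective is a constant plus $\beta_l+W-D\alpha$, with $D=U^-(x)-U^+(x)+D_{l-1}\ge0$. Lemma 2 gives $\|\nabla_yf\|\ge1/3$.
- Suppose $\|y\|\le4$ and $\|x-z^-\|>\rho$. Then $\nabla_xf=\nabla f^-(x)+W(y)\chi(\|y\|/2)\nabla\Gamma(x)$. If $\|x-z^-\|\ge2\rho$, the second term vanishes and the induction hypothesis applies. Otherwise the second term is a nonnegative multiple of $x-z^-$. The component of $\nabla f^-$ in that direction is at least $\rho/3$, by the local form.

Since $f$ is coercive and $z$ is its only critical point, $z$ is the minimizer. Since $B(z,\rho)\subset H_m$, the first part of item 2 follows.

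By (6), minimum values depend only on the height. At height $l$ the minimum is lower by $r_l+D_{l-1}$ than at height $l-1$. Outside $H_m$ we have $\alpha=0$ and $\beta_n+W\ge-3$. Therefore $f-f^*\ge r_n+D_{n-1}-3\ge T$ there.

*Gradient dominance.* If $\|y_l\|>4r_l$ with $l\ge2$, or if $\|y_1\|>2$, then $U$ is locally independent of that block. In these cases the corresponding block of $\nabla f$ equals $\nabla\beta_l$. It follows that $\beta_l(y_l)\le Cr_l+\|\nabla_{y_l}f\|^2$ at every point. Consequently,
$$f-f^*\le D_n+\sum_l\beta_l\le CT+\|\nabla f\|^2 .$$
With the gradient bound, this proves item 3 outside $B(z,\rho)$. Inside that ball, item 3 follows from the local form. ∎

For a leaf $j$, let $P_j$ be its coefficient when (5) is expanded. It is a product over the ancestors $i$ of $j$, with factor $\alpha_i$ if $i<j$ and $1-\alpha_i$ if $i>j$. These weights are nonnegative and sum to one. The product rule, induction on the height, and $\sum_l1/r_l\le C$ give
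$$\sum_j\big(\|\nabla P_j\|+\|\nabla^2P_j\|\big)\le C.\tag{7}$$
If $j>1$, then $j-1$ is an ancestor of $j$. Hence $P_j$ vanishes outside $H_{j-1}$.

### D. The Noise

Fix $q\in[1,\nu]$. Put $A_k=\sqrt{p_k(q)}/d$, $\ell=2\nu/q\ge2$, and $\chi_\ell=\chi(\|y_1\|/\ell)$. Let $\mathcal G$ be the smooth centered Gaussian field on $\mathbb R^d$ with covariance $e^{-\|y-y'\|^2/2}$. It satisfies $\mathbb E\|\nabla\mathcal G\|^2=d$, and $\mathbb E\|\nabla^2\mathcal G\,e\|^2=d+2$ for unit $e$.

Take independent standard Gaussian scalars $\zeta_i,\eta_j,\eta_j'$ and vectors $g,g_j\in\mathbb R^{d_1}$, all independent of $\mathcal G$. With sums over the leaves, define
$$Z_1=A_1\zeta_0,\qquad Z_2=A_2\,\ell\,\mathcal G(y/\ell),$$
$$Z_3=A_3\Big[\sum_j(\eta_jP_j+\eta_j'P_j^2)+\chi_\ell\cdot\big(\zeta_1+\langle g,y_1\rangle+\zeta_2\varphi(y_1)\big)\Big],$$
$$Z_4=A_4\sum_jP_j\,\chi(\|y_1\|)\langle g_j,y_1\rangle .$$
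A sample is an independent copy of $Z=Z_1+\dots+Z_4$, and $F=f+Z$.

By (7) and direct differentiation, the following bounds hold up to constants, for unit $e$.

| Field | $\mathbb EZ_k^2$ | $\mathbb E\Vert\nabla Z_k\Vert^2$ | $\mathbb E\Vert\nabla^2Z_k\,e\Vert^2$ |
|---|---|---|---|
| $Z_2$ | $A_2^2\ell^2$ | $A_2^2d$ | $A_2^2d/\ell^2$ |
| $Z_3$ | $A_3^2\ell^2$ | $A_3^2d$ | $A_3^2(1+d/\ell^2)$ |
| $Z_4$ | $A_4^2$ | $A_4^2d$ | $A_4^2d$ |

Here $A_1=\nu_0/q$, $A_2=\nu/\sqrt d$, $A_3=\min\{A_2,q\}$ and $A_4=q/\sqrt d$. Assumption 2 gives $A_2\ell\le2A_1$. Thus
$$\mathbb EZ^2\le C\nu_0^2/q^2,\qquad \mathbb E\|\nabla Z\|^2\le C\nu^2,\qquad \mathbb E\|\nabla^2Z\,e\|^2\le Cq^2.\tag{8}$$

**Truncation.** For any node $j$, define $F^{(j)}=f^{(j)}+Z^{(j)}$ as follows. Set $\alpha_i=W_i=0$ for internal nodes $i>j$, including in the noise weights. Set the leaf function $U$ to zero for leaves $i>j$. Then $F^{(j)}$ involves only $w_1,\dots,w_j$, and
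$$F(y)=F^{(j)}(y)\quad\text{whenever } y\notin\textstyle\bigcup_{i\ge j}H_i.\tag{9}$$

To verify (9), let $i>j$ be internal. Then $\alpha_i=0$ at $y$. The first block of its point $z^-$ is $w_{i-1}/\Lambda_0$, so $\Gamma_i$ is supported in $H_{i-1}$ and also vanishes at $y$. The remaining term $W_i\cdot(1-\chi(\|y_l\|/2))$ is supported in $H_i$. If $i>j$ is a leaf, then $P_i(y)=0$ because $y\notin H_{i-1}$.

For a leaf $j$, let $\pi$ be its truncated weight. It also vanishes outside $H_{j-1}$. The direction $w_j$ enters $F^{(j)}$ only through the term
$$-\langle w_j,\Psi(y)\rangle,\qquad \Psi(y)=\pi(y)\,\chi(\|y_1\|)\,y_1 .$$

**Lemma 4.** Let $a(h)=\sum_pa_ph(y^p)$ be a linear combination of evaluations at no more than $k$ points, or at any finite number of points if $k=4$. Then
$$A_k^2\,\|a(\Psi)\|^2\le C\operatorname{Var}a(Z^{(j)}).$$

*Proof:* Fix a unit vector $e$ and put $\psi(y_1)=\chi(\|y_1\|)\langle e,y_1\rangle$. By homogeneity, it suffices to show that $\operatorname{Var}a(Z^{(j)})\le A_k^2$ implies $|a(\pi\psi)|\le C$. The noise components are independent, so each satisfies this variance bound. In particular, $Z_1$ gives $|a(1)|\le1$.

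*Case $k=1$.* This follows from $|\pi\psi|\le2$.

*Case $k=4$.* The $j$-th term of $Z_4$ is $A_4\langle g_j,\Psi\rangle$, so $\|a(\Psi)\|\le1$.

*Case $k=2$.* Let $R=\|y^1-y^2\|$. We have
$$\operatorname{Var}a(Z_2)\ge A_2^2\ell^2a_2^2\big(1-e^{-R^2/\ell^2}\big)\ge\tfrac12A_2^2a_2^2\min\{1,R^2\}.$$
Since $\pi\psi$ is bounded and $C$-Lipschitz, $|a(\pi\psi)|\le2|a(1)|+C|a_2|\min\{1,R\}\le C$.

*Case $k=3$.* The field $Z_3$ bounds each of
$$|a(\pi)|,\quad|a(\pi^2)|,\quad|a(\chi_\ell)|,\quad\|a(\chi_\ell y_1)\|,\quad|a(\chi_\ell\varphi)|$$
by one. Relabel the points so that $a_2a_3\ge0$. This gives the comparison rule
$$|h|\le\bar h\ \text{ and }\ \bar h(y^1)=0\quad\Longrightarrow\quad|a(h)|\le|a(\bar h)|.\tag{10}$$

Let $h$ be $\psi$ or $\psi^2$. It has bounded $C^2$ norm and is supported in $\{\|y_1\|\le2\}$, where $\nabla^2\varphi\succeq5^{-3/2}I$. Hence $C\varphi\pm h$ are convex. Write $\mathcal L$ for the tangent affine function at the first block of $y^1$. Convexity gives
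$$|h-\mathcal Lh|\le C(\varphi-\mathcal L\varphi).$$
Both $\mathcal Lh$ and $\mathcal L\varphi$ have uniformly bounded slopes and intercepts, wherever $y^1$ lies. Multiply by $\chi_\ell$, use $\chi_\ell h=h$, and apply (10):
$$|a(h)|\le|a(\chi_\ell\mathcal Lh)|+C\big|a\big(\chi_\ell(\varphi-\mathcal L\varphi)\big)\big|\le C .$$

Finally, let $\pi_0=\pi-\pi(y^1)$ and $\psi_0=\psi-\psi(y^1)$. By (10) and the bounds just proved,
$$|a(\pi_0\psi_0)|\le\tfrac12|a(\pi_0^2+\psi_0^2)|\le C .$$
Expanding $\pi_0\psi_0$ gives $|a(\pi\psi)|\le C$. ∎

### E. Proof of Theorem 2

Let $q$ attain the minimum in (1), and take $T=S/q$. Steps 1–3 show that, averaged over the directions, the output lies in $H_m$ with probability at most $1/4$.

Condition on the algorithm's random seed, and enforce its budgets on every history. Regard the output as a final, unanswered query. Since $\Phi\le1$, the number of submitted points is at most $Q=1+2Sd^2\nu_0^2$. The dimension condition therefore ensures
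$$4^nQ\,e^{-\min_ld_l/8}\le1/8,\qquad Qe^{-d_1/8}\le e^{-d/32}.\tag{11}$$

*Step 1: nodes are found in order.* Let $t_j$ be the first time a submitted point lies in $\bigcup_{i\ge j}H_i$. These times are nondecreasing in $j$. Use the same Gaussian variables for $F$ and $F^{(j)}$. By (9), the two runs agree through the submission at time $t_j$.

The run against $F^{(j)}$ is independent of $w_i$ for $i>j$. By (4) and (11), outside an event of probability $1/8$, the point submitted at each finite $t_j$ lies in $H_j$.

*Step 2: each leaf is expensive.* Give an evaluation of type $k$ the charge $1/p_k(q)$. For a leaf $j$, let $X_j$ be the total charge of the evaluations made before $t_j$ at points of $H_{j-1}$. For a small universal $c_1$, define
$$E_j=\{t_j<\infty,\ \text{the point submitted at }t_j\text{ lies in }H_j,\ X_j\le c_1\}.$$
We claim that $\mathbb P(E_j)\le1/16$.

Condition on $w_1,\dots,w_{j-1}$, and run the algorithm against $F^{(j)}$. Stop just before answering a query that would raise the total charge in $H_{j-1}$ above $c_1$. This rule does not involve $w:=w_j$. Let $Y$ be the transcript, including the last submitted point, and let $\mathbb P_w$ be its law. On $E_j$, this transcript contains a point of $H_j$.

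Write $w^{\oplus i}$ for $w$ with coordinate $i$ negated. The coordinates of $w$ are independent, so $I(w;Y)$ is at most the sum of the informations about each coordinate given all the others. Convexity of the divergence then gives
$$I(w;Y)\le\mathbb E_w\sum_{i=1}^{d_1}\mathrm{KL}(\mathbb P_w\|\mathbb P_{w^{\oplus i}}).$$

Consider one sample of type $k$ and the points at which it has been evaluated. Let $\Sigma$ be the noise covariance matrix at these points, and let $G$ have the rows $\Psi(y^p)^\top$. Lemma 4 says that $GG^\top\preceq C\Sigma/A_k^2$. In particular, the mean shifts lie in the range of $\Sigma$.

Given the past, each new value is Gaussian, with the same variance under both hypotheses. The difference of its conditional means depends only on the points evaluated on that sample. Along any transcript, the one-step divergences for the sample thus add up to the Gaussian divergence at its realized points. Summed over $i$, this is
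$$\frac2{d_1}\operatorname{tr}(G^\top\Sigma^\dagger G)\le\frac{C\operatorname{rank}G}{d_1A_k^2}\le\frac{Cd\operatorname{rank}G}{p_k(q)}.$$
The rank is at most the number of these points in $H_{j-1}$. Summing over samples and using the chain rule gives $I(w;Y)\le Cc_1d$.

If $w$ were independent of $Y$, the transcript would meet $H_j$ with probability at most $e^{-d/32}$, by (4) and (11). Data processing for this event gives
$$\mathbb P(E_j)\le\frac{Cc_1d+\log2}{d/32}\le\frac1{16}.$$

*Step 3: summing the charges.* The evaluations counted by $X_j$ occur in $[t_{j-1},t_j)$. These intervals are disjoint, so $\sum_jX_j\le\Phi(1+T)$. The number of leaves $j\le m$ is $\max\{1,2^{n-2}\}\ge(1+T)/6$. If $\Phi\le c_1/12$, at most half of these leaves have $X_j>c_1$.

An output in $H_m$ makes all $t_j$ with $j\le m$ finite. Outside the exceptional event of Step 1, at least half of the corresponding events $E_j$ must then occur. By Markov's inequality this has probability at most $1/8$. Hence the output lies in $H_m$ with probability at most $1/4$. After averaging over the seed, some fixed choice of directions satisfies the same bound.

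*Step 4: rescaling.* Put $\lambda=q\epsilon/L$ and $\tilde F(x)=\epsilon\lambda F(x/\lambda)$. Note that $\epsilon\lambda T=\Delta$ and $1/T\le q$. By Lemma 3 and (8), $\tilde F$ satisfies Assumption 1 with bounds $C_2(L,\Delta,\sigma,\sigma_0)$. For a universal $c_2>0$, it also satisfies
$$\|\nabla\tilde f\|\ge c_2\epsilon\ \text{ and }\ \tilde f-\tilde f^*\ge c_2\Delta\quad\text{outside }H_m,$$
$$\|\nabla\tilde f\|^2\ge\frac{c_2\epsilon^2}\Delta(\tilde f-\tilde f^*)\quad\text{everywhere}.\tag{12}$$

Apply the construction with $(L,\Delta,\sigma,\sigma_0)/C_2$ and tolerance $2\epsilon/c_2$. This preserves Assumption 2, keeps $S,\nu\ge1$, and changes $\Phi$ by a constant factor. The resulting cost satisfies Assumption 1, and all its $\epsilon$-stationary points lie in $H_m$. ∎

### F. Proof of Theorem 3

*Necessity.* Apply Appendix E with $(L,\sigma,\sigma_0)/C_2$, gap parameter $\Delta'=2\epsilon/c_2$, and gradient tolerance $\epsilon'=\sqrt{2\mu\Delta'/c_2}$. The resulting $S,\nu,\nu_0$ are within constant factors of those in Theorem 3. By (12), the cost satisfies (2). Its initial gap is at most $C_2\Delta'\le\Delta$, and its gap outside $H_m$ is at least $2\epsilon$.

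*Sufficiency.* Choose $q$, the anchor and $\omega$ as in the proof of Theorem 1. Let $s_0=\lceil\log_4(\Delta/\epsilon)\rceil$. For $s=s_0,\dots,0$, run Algorithm 1 from the previous output (initially 0), with
$$\gamma_s^2=4^s\mu\epsilon/10,\qquad \tau=\lceil32S\rceil,\qquad q_s=\lceil2^{-s}q\rceil .$$
By Proposition 1 and (2), the expected gap after stage $s$ is at most one eighth of the preceding expected gap, plus $4^s\epsilon/4$. By induction it is at most $4^s\epsilon/2$. Markov's inequality at $s=0$ gives the success probability.

Stage $s$ has $O(2^s(1+S/q))$ epochs. Each anchor costs $O(4^{-s}p_1(q)+d)$ or $O(4^{-s}d\nu^2+d)$ evaluations, according to its kind. Corrections and transports occur only if $2^{-s}q>1$, and then cost $O(4^{-s}\omega dq^2)$ per epoch. The terms containing $4^{-s}$ therefore sum to a constant multiple of the costs in Theorem 1.

No stage has more than $\tau$ epochs, so the additive terms $d$ contribute $O(dS(s_0+1))=O(dS\nu)$. The anchor budget absorbs this, since $(1+S/q)d\nu^2\ge dS\nu$ and $p_1\ge d\nu^2$. ∎

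### G. Proof of Theorem 4

Write the state as $x=(z,v)\in\mathbb R^{k+3}\times\mathbb R$. For $\theta\in[0,1]^{k+3}$, consider
$$z_{t+1}=0,\qquad v_{t+1}=\langle\theta,z_t\rangle+u_t .$$
Regard $K=(K_z,K_v)$ as a vector and put $\bar\theta=(\theta,0)$. If $|K_v|\ge1$, the cost is almost surely infinite for every $\theta$ and reveals nothing. Otherwise
$$J(K;x)=\|x\|^2+\langle K,x\rangle^2+s\langle\bar\theta-K,x\rangle^2,\qquad s=\frac{1+K_v^2}{1-K_v^2}.\tag{13}$$
The optimal gain is $\bar\theta/2$, and $J(K)-\min J\ge2\|K-\bar\theta/2\|^2$. Draw $\theta$ uniformly from $[0,r]^{k+3}$, where $r=c_k/\sqrt{N+1}$.

*Step 1: removing the one-point queries.* With $\lambda=s/(1+s)$ and $a=K-\lambda\bar\theta$, the matrix of the quadratic form (13) is
$$I+(1+s)aa^\top+\lambda\bar\theta\bar\theta^\top .$$
The last term moves each eigenvalue by at most $\|\theta\|^2$. Without it, all eigenvalues equal one except $1+(1+s)\|a\|^2$. The logarithm of that eigenvalue has gradient in $a$ of norm at most
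$$\min\{\sqrt{1+s},\,2/\|a\|\}\le4 .$$
Here we use the first bound when $|K_v|\le1/2$, and $\|a\|\ge|K_v|$ otherwise.

Thus each log-eigenvalue differs from its value at $\theta=0$ by at most $C_kr$. A one-point answer is the squared norm of a centered Gaussian vector with these variances. Its divergence from the answer at $\theta=0$ is at most $C_kr^2$. By the chain rule and Pinsker's inequality, answering all one-point queries as if $\theta=0$ changes the success probability by at most $1/10$, for small $c_k$. We make this replacement.

*Step 2: simulating a $k$-point query.* We reveal extra information so that, given the history, $\theta$ stays uniform on a known dyadic subcube.

Let $\mathcal V\subset\mathbb R^{k+3}$ be a $k$-dimensional subspace containing the $z$-parts of the submitted gains. Its orthogonal complement has dimension three. Reveal $z_{\mathcal V}$, $\|z_\perp\|$ and $v$, whose law does not depend on $\theta$. By (13), these values and $Y=\langle\theta,z\rangle$ determine all $k$ costs.

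A coordinate of a uniform unit vector in $\mathbb R^3$ is uniform on $[-1,1]$. Hence the conditional density $h_\theta$ of $Y$ is uniform on the interval with center $\langle\theta,z_{\mathcal V}\rangle$ and half-length $\|z_\perp\|\|\theta_\perp\|$. Set $h_\theta=0$ on the null set where $\theta_\perp=0$.

Let $\mathcal C_i$ be the dyadic cube containing $\theta$ that lies $i$ levels below the current cube, and let $\delta_i$ be its diameter. Put $h_i=\inf_{\theta'\in\mathcal C_i}h_{\theta'}$ and $h_{-1}=0$. Within $\mathcal C_i$, the center moves by at most $\delta_i\|z_{\mathcal V}\|$ and the half-length by at most $\delta_i\|z_\perp\|$. Therefore
$$1-\int h_i\le\frac{\delta_i}{\|\theta_\perp\|}\Big(2+\frac{\|z_{\mathcal V}\|}{\|z_\perp\|}\Big).\tag{14}$$
In particular, $h_i$ increases to $h_\theta$ almost everywhere.

Draw $(i,Y)$ with density $h_i(Y)-h_{i-1}(Y)$, and reveal $i$, $\mathcal C_i$ and $Y$. Then $Y$ has the correct law. The likelihood depends on $\theta$ only through $\mathcal C_i$, so the posterior is uniform on $\mathcal C_i$.

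Before the query, $\theta_\perp/\delta_0$ has density at most $C_k$ in $\mathbb R^3$. Hence $\mathbb E[\delta_0/\|\theta_\perp\|]\le C_k$. Independently, $\mathbb E[\|z_{\mathcal V}\|/\|z_\perp\|]\le C_k$. By (14), the query descends more than $i$ levels with probability at most $C_k2^{-i}$. Its expected descent is thus at most $C_k$.

*Step 3: conclusion.* With probability at least $9/10$, the final cube has side at least $r2^{-10C_kM}$. Success requires $\theta$ to lie within distance $\sqrt{2\epsilon}$ of twice the $z$-part of $K_{\rm out}$. Since $\theta$ is uniform on the final cube,
$$\frac12\le\frac1{10}+\frac1{10}+\frac{2\sqrt{2\epsilon}}{r\,2^{-10C_kM}} .$$
Substituting $r=c_k/\sqrt{N+1}$ and taking logarithms proves the theorem. ∎
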